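\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,paralist}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\textnormal{Regret}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sH}{\mathsf{H}}

\title{The Price of Replication-proofness in Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a bandit problem whose arms are supplied by agents who may replicate or hide them. Earlier guarantees assume that an agent knows its best arm, or regards its arms as identically distributed. We allow arbitrary information and determine the optimal equilibrium regret against the best original arm, up to logarithmic factors in the horizon $T$. When agents register unordered sets of arms, the optimal regret of a replication-proof algorithm is $T^{3/4}$. Dropping replication-proofness improves it to $T^{5/8}$, and every algorithm with this rate must sometimes lead an agent with three arms to register about $T^{1/4}$ copies. Thus deterring replication is polynomially suboptimal. We also find the whole trade-off between regret and the number of copies. Finally, the conflict disappears if agents may order their arms. We give an algorithm under which replication is strictly harmful on every instance, and whose regret is $O(\sqrt{T\ln T})$ in every equilibrium.
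\end{abstract}

\section{Introduction}
A platform that recommends content with a multi-armed bandit (MAB) algorithm gets its arms from providers, who earn a share of the rewards. Shin, Lee and Ok~\cite{slo} observed that a provider can exploit a standard algorithm by registering the same arm many times. They called an algorithm \emph{replication-proof} if it removes this incentive, and designed one that first selects an agent and then one of its arms.

Their equilibrium analysis assumes that each agent knows its best arm, so that nothing else needs to be registered. They left open what happens when an agent has only a prior, possibly a different one for each arm. They also asked for regret lower bounds for replication-proof algorithms. Shin, Esmaeili and Hajiaghayi~\cite{seh} treated agents whose arm means are independent and identically distributed (i.i.d.).

Most providers are in neither situation: they have a favorite item and some long shots. Such a provider may hide a long shot, since testing it dilutes the favorite in a close race with a competitor. The platform then loses whenever the long shot is the best arm. We show that replication is a remedy for hiding. An agent who may register many copies of its favorite can afford to reveal everything else.

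Our results are as follows. We call an algorithm \emph{anonymous} if it treats each agent's arms as an unordered set, as in~\cite{slo}. The rates are for a fixed number $n\ge2$ of agents, a fixed bound $L\ge3$ on the number of original arms per agent, and means bounded away from zero.
\begin{compactenum}[(a)]
\item The optimal regret of anonymous replication-proof algorithms is $\tilde\Theta(T^{3/4})$. The lower bound needs only three independent arms with different priors.
\item The optimal regret of anonymous algorithms that accept at most $M\ge L$ arms per agent is $\tilde\Theta(\max\{T^{3/4}/\sqrt M,\,T^{5/8}\})$. Reaching $T^{5/8}$ requires equilibria with $\tilde\Omega(T^{1/4})$ copies. Registration fees do not help.
\item If the algorithm may use the order in which an agent lists its arms, then replication-proofness and regret $\tilde\Theta(\sqrt T)$ are compatible.
\item One algorithm, Positional UCB, attains all these rates. It does not know the prior, makes no payments beyond the reward share, and allows arbitrary reward distributions on $[0,1]$. Its guarantees hold in every equilibrium.
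\end{compactenum}

\begin{center}
\begin{tabular}{lcc}
\toprule
Optimal regret & Replication-proof & Replication allowed\\
\midrule
Unordered sets & $\tilde\Theta(T^{3/4})$ & $\tilde\Theta(T^{5/8})$\\
Ordered lists & $\tilde\Theta(T^{1/2})$ & $\tilde\Theta(T^{1/2})$\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:prelim} discusses replication and hiding. Section~\ref{sec:main} states the lower bounds and the algorithms. The proofs are in Appendices~\ref{app:prelim} and~\ref{app:proofs}.

\subsection{Related Work}
The closest works are~\cite{slo,seh}. The first obtains logarithmic problem-dependent regret with informed agents. It also proves an $O(T^{3/4}\ln T)$ upper bound against agents who replicate irrationally. That is a different problem, and our lower bound with the same exponent does not apply to it. The second shows that the hierarchical UCB of~\cite{slo} is not replication-proof for Bayesian agents, and gives an explore-then-commit algorithm under which registering each arm once is dominant. Its main results assume i.i.d.\ means within each agent and a discrete prior; asymmetric priors are discussed in its appendix. To our knowledge, no polynomial regret gap caused by replication-proofness was known.

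Hays, Li, Flanigan and Raghavan~\cite{hays} ask producers to rank their own submissions to a leaderboard, in the spirit of Su~\cite{su}, and prove approximate robustness to clones. The idea that a ranking neutralizes copies appears there. We need it in an exact form and for adaptive sampling, and we prove that no anonymous algorithm can match it.

Regret gaps caused by incentives are known in pay-per-click auctions, where deterministic truthful mechanisms have regret of order $T^{2/3}$~\cite{bss,dk}. Randomization removes that gap~\cite{bks}. Our lower bounds hold for randomized algorithms.

We use several known techniques. The algorithm combines the hierarchy of~\cite{slo}, arm elimination~\cite{emm}, monotonicity of index rules~\cite{bks}, random perturbation of scores~\cite{kv}, and paying agents with extra rounds~\cite{bmsw,ess}. Bounding all equilibria through one deviation is standard in work on the price of anarchy~\cite{rough}. The lower bounds use the polynomial method~\cite{ns}, and a combination of the minimax theorem with a stationary distribution in the style of~\cite{hs}.

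\section{System model}\label{sec:model}
There are $n\ge2$ agents. Agent $i$ owns a set $\mathcal O_i$ of at most $L$ original arms. An \emph{instance} assigns to each original arm $a$ a reward distribution on $[0,1]$ with mean $\mu(a)\ge\lambda$, where $\lambda\in(0,1/4]$ is fixed. The principal knows $n$, $L$, $\lambda$ and the horizon $T\ge\max\{n,L\}$. We use $\lambda$ only to prove exact replication-proofness, where an extra round must be worth something to an agent.

The principal commits to a randomized algorithm $\Alg$, which includes a finite \emph{quota} $M$. The quota may be arbitrarily large; it ensures that equilibria exist. Each agent $i$ then registers a nonempty list $S_i$ of at most $M$ of its original arms. A list may repeat some arms and omit others. The principal sees the owner and position of each entry, but not which original arm it is. In each round $t\in[T]$ the principal pulls one entry $A_t$ and receives a fresh sample $R_t$ from its distribution.

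\begin{definition}[Anonymity]
An algorithm is anonymous if it begins by permuting each agent's list uniformly at random, and uses only the permuted lists.
\end{definition}
This is the model in which agents register sets of arms with uninformative labels. It covers UCB1 and the algorithms of~\cite{slo} with random tie-breaking. An anonymous algorithm may treat different agents differently.

\subsection{Strategic Agent}
For a fixed instance and lists $S=(S_1,\dots,S_n)$, the utility of agent $i$ is
\[
u_i(S)=\E\Big[\sum_{t=1}^T R_t\,\mathbf 1[A_t\in S_i]\Big].
\]
An \emph{information structure} consists of the sets $\mathcal O_i$ and a finitely supported joint distribution of the instance and one private signal per agent. The agents know this distribution, and the algorithm does not depend on it. Each agent sees its signal and chooses a list, possibly at random. An \emph{equilibrium} is a Bayes--Nash equilibrium of this finite game.

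Signals that reveal an agent's own means give the informed agents of~\cite{slo}. Empty signals and i.i.d.\ means give the agents of~\cite{seh}.

\subsection{Principal's objective}
As in~\cite{slo,seh}, the benchmark is the largest mean $\mu^\star$ of an original arm, whether or not that arm is registered.
\begin{definition}[Equilibrium regret]
The regret of an equilibrium is $\E\sum_{t\le T}(\mu^\star-\mu(A_t))$, where the expectation includes the instance and the signals. We write $\Reg(\Alg,T)$ for its supremum over all information structures and equilibria.
\end{definition}
The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ln T$ and factors depending on $n,L,\lambda$.

\section{Preliminary}\label{sec:prelim}
\subsection{Replication-proofness}
We prove lower bounds for a weak notion and upper bounds for a strong one.
\begin{definition}[Replication-proofness]
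An algorithm is replication-proof if every information structure has an equilibrium in which no list contains a repeat. It is strictly replication-proof if, for every instance, every $S_{-i}$ and every $S_i$ containing a repeat, keeping only the first occurrence of each arm in $S_i$ strictly increases $u_i$.
\end{definition}
The first property holds whenever agents have dominant strategies without repeats, which is the requirement in~\cite{slo}. Under the second, replication is strictly dominated whatever the agent believes. The choice of which original arms to register is still left to the agent.

With general priors, some competition is necessary. This is in contrast with the positive single-agent result of~\cite{seh} for i.i.d.\ means.
\begin{proposition}\label{prop:single}
If there is only one agent and $L\ge3$, then every anonymous replication-proof algorithm has $\Reg(\Alg,T)\ge T/6$.
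\end{proposition}

\subsection{Hiding}
An algorithm can learn the best registered arm quickly and still have large equilibrium regret. The missing requirement is that an agent can reveal all its arms without losing many rounds.
\begin{lemma}\label{lem:reveal}
Suppose that $\Alg$ has the following properties.
\begin{compactenum}[(i)]
\item For every instance and all lists, the expected regret against the best registered arm is at most $\sR$.
\item For every list $S_i$ there is a list $S_i^+$ within the quota that contains all of $\mathcal O_i$, such that for every instance and every $S_{-i}$, replacing $S_i$ by $S_i^+$ lowers the expected number of rounds given to $i$ by at most $\sH\ge0$.
\end{compactenum}
Then $\Reg(\Alg,T)\le\sR+n(\sR+\sH)$.
\end{lemma}

\section{Main result}\label{sec:main}
\subsection{Lower bounds}
In this subsection $L\ge3$, and $T$ exceeds an absolute constant. In the hard examples all arms are Bernoulli, agent~1 owns three arms, and every other agent owns one arm of mean $1/2$.

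\begin{theorem}\label{thm:lbrp}
For every anonymous algorithm there is an information structure, with independent arm means and no signals, in which every equilibrium without repeats has regret at least
\[
\frac{T^{3/4}}{2000\ln^{1/4}T}.
\]
In particular, this bounds $\Reg(\Alg,T)$ from below for every anonymous replication-proof $\Alg$.
\end{theorem}

The next theorem makes no assumption about incentives. For $m\ge1$, let
\[
\Phi(m,T)=\frac1{1600}\max\Big\{\frac{T^{3/4}}{\sqrt m\,\ln^{1/4}T},\ \frac{T^{5/8}}{\ln^{1/8}T}\Big\}.
\]
\begin{theorem}\label{thm:lb}
For every anonymous algorithm and every $m\ge1$, there are an information structure and an equilibrium with the following property. For each signal of agent~1, each of its best responses either has more than $m$ entries or yields conditional expected regret greater than $\Phi(m,T)$. In particular, an anonymous algorithm with quota $M$ has $\Reg(\Alg,T)\ge\Phi(M,T)$.
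\end{theorem}

Suppose that an anonymous algorithm has regret $\tilde O(T^{5/8})$, and take the largest $m$ with $\Phi(m,T)\ge2\,\Reg(\Alg,T)$. In the resulting equilibrium, an agent with three arms registers $\tilde\Omega(T^{1/4})$ entries with probability at least $1/2$.

Here is the intuition for the exponents. If the regret is $\varepsilon T$, then an agent's share of the rounds must rise from nearly $0$ to nearly $1$ as its quality passes a competitor's, within a window of width about $\varepsilon$. Its utility per round therefore has slope $1/\varepsilon$. When its $m$ entries are nearly tied, anonymity gives each entry a $1/m$ part of this slope. The algorithm cannot resolve differences below $T^{-1/2}$, so exchanging one entry for a copy of a slightly better one can be worth $1/(m\varepsilon\sqrt T)$ per round. The agent will give up any long shot whose chance of success is smaller than that. Hence $\varepsilon\gtrsim m^{-1/2}T^{-1/4}$. Searching through $m$ entries forces $\varepsilon\gtrsim\sqrt{m/T}$, and the two constraints meet at $m=T^{1/4}$.

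The difficulty in Theorem~\ref{thm:lb} is that the agent chooses the length of its list, and the algorithm may behave in unrelated ways at different lengths. We handle this with a Markov chain on best responses. The same proof applies if the principal charges a fee depending on the length of the list. It also applies if agents may send a message from a finite set, such as a summary of their beliefs, provided that the lists are still shuffled.

\subsection{Positional UCB}
Positional UCB (P-UCB) places each agent's entries in numbered \emph{slots}, and lowers the estimates of later slots by larger handicaps. The handicaps are chosen so that a late copy of an arm cannot outscore an early one. Each agent has its own arm-selection process, which advances by one pull whenever that agent is selected.

The parameters are a number of slots $K$, a rule for filling them, handicaps $0\le\alpha_k<\beta_k\le1$ for $k\in[K]$, a noise level $\tau\ge0$, and an integer $B\ge0$. Put
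\[
d_k=\Big\lceil\frac{4\ln(2nKT)}{(\beta_k-\alpha_k)^2}\Big\rceil,\qquad D=\sum_{k=1}^Kd_k,\qquad w_\ell=2^{-\ell}.
\]

\begin{algorithm}[ht]
Fill each agent's slots, and draw independent offsets $Z_i$ uniformly from $[0,\tau]$\;
\For(\tcp*[f]{main phase}){$t=1,\dots,T-nLB$}{
 Select the agent maximizing $V_i+Z_i$, breaking ties toward smaller $i$\;}
\For(\tcp*[f]{rebate phase}){$i=1,\dots,n$}{
 Select agent $i$ for $(L-|S_i|)B$ rounds, and agent $i+1$ (mod $n$) for $|S_i|B$ rounds\;}
\caption{P-UCB: agent selection}
\end{algorithm}

\begin{algorithm}[ht]
Make every filled slot active, and set $X_0=0$ and $V_i=2$\;
\For{epoch $\ell=1,2,\dots$}{
 Pull each active slot $k$ exactly $d_k4^\ell$ times, and let $Y_{k,\ell}$ be the average of these rewards minus $(\alpha_k+\beta_k)w_\ell/2$\;
 Pull the first active slot, ignoring the rewards, until the epoch has $D4^\ell$ pulls\;
 Set $X_\ell=\max_{k\text{ active}}Y_{k,\ell}$ and $V_i=X_\ell+2w_\ell$\;
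 Deactivate every slot with $Y_{k,\ell}<X_\ell-2w_\ell$\;}
\caption{P-UCB: arm selection for agent $i$}
\end{algorithm}

Epoch lengths do not depend on the list, so extra entries do not buy longer epochs. The rebate phase cancels the small remaining gains from replication by moving $B$ rounds per entry to another agent.

Our first two variants use
\[
M=K=L,\qquad \alpha_k=\frac{k-1}L,\qquad \beta_k=\frac kL,\qquad B=\Big\lceil H_0+\frac{15\sqrt{DT}+2}{\lambda}\Big\rceil,
\]
where $H_0$ is given below. We assume that $T$ is large enough that $nLB\le T$.

\emph{Ranked P-UCB} puts the $k$-th entry of the list in slot $k$, and uses $\tau=0$ and $H_0=3$.
\begin{theorem}\label{thm:ranked}
Ranked P-UCB is strictly replication-proof, and its equilibrium regret is $O\big(n^2L^{5/2}\lambda^{-1}\sqrt{T\ln T}\big)$.
\end{theorem}
The agent need not rank its arms correctly. The order lets it append a long shot without lowering its score. The dependence on $T$ is optimal up to the logarithm, since the usual $\Omega(\sqrt{nT})$ lower bound~\cite{acfs} applies to $n$ uninformed agents with one arm each.

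\emph{Shuffled P-UCB} first permutes each list at random, and uses $\tau=(D/T)^{1/4}$ and $H_0=3+5D^{1/4}T^{3/4}$. A new entry may now push the favorite into a worse slot. The offsets limit the number of rounds that this can cost.
\begin{theorem}\label{thm:shuffled}
Shuffled P-UCB is anonymous and strictly replication-proof, and its equilibrium regret is $O\big(n^2L^{7/4}T^{3/4}\ln^{1/4}T+n^2L^{5/2}\lambda^{-1}\sqrt{T\ln T}\big)$.
\end{theorem}
For fixed $n,L,\lambda$, this matches Theorem~\ref{thm:lbrp} within a factor $O(\sqrt{\ln T})$.

\subsection{Positional UCB with replication}
The last variant invites replication. Given a quota $M\ge2L^2$, \emph{Sampled P-UCB} fills each slot with an independent uniformly random entry of the list, and uses
\[
K=\lceil M\ln T\rceil,\qquad \beta_k=\sqrt{k/K},\qquad \alpha_k=\beta_k/2,\qquad \tau=\frac{(L\ln T)^{5/4}}{M^{1/2}T^{1/4}},\qquad B=0.
\]
A heavily replicated arm almost always occupies an early slot, where its handicap is small. Giving one of its copies to a long shot rarely changes the early slots, and costs little when it does. Both effects are used to reach the optimal rate.
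\begin{theorem}\label{thm:sampled}
For $2L^2\le M\le T^{1/4}$, Sampled P-UCB is anonymous and has equilibrium regret
\[
O\Big(n^{3/2}L^{5/4}\,\frac{T^{3/4}}{\sqrt M}\,\ln^{3/2}T\Big).
\]
For $M=\lfloor T^{1/4}\rfloor$, this is $\tilde O(T^{5/8})$.
\end{theorem}
A principal who can accept only $L\le M<2L^2$ entries per agent may use Shuffled P-UCB. One who can accept more than $T^{1/4}$ may announce the quota $\lfloor T^{1/4}\rfloor$. Together with Theorem~\ref{thm:lb}, this gives the trade-off stated in the introduction for every $M\ge L$.

\section{Conclusion}
When agents are partly informed, the principal must deal with hiding as well as replication. If arms are registered as sets, the two goals conflict: the optimal regret is $\tilde\Theta(T^{3/4})$ without replication and $\tilde\Theta(T^{5/8})$ with it. Copies help because they are the agent's only way to give priority to one arm. An ordered list provides that directly, and restores regret $\tilde\Theta(\sqrt T)$ with no replication.

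\begin{thebibliography}{99}\small
\bibitem{acfs} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{bks} M.~Babaioff, R.~Kleinberg and A.~Slivkins. Truthful mechanisms with implicit payment computation. \emph{J. ACM}, 2015.
\bibitem{bss} M.~Babaioff, Y.~Sharma and A.~Slivkins. Characterizing truthful multi-armed bandit mechanisms. \emph{EC}, 2009.
\bibitem{bmsw} M.~Braverman, J.~Mao, J.~Schneider and S.~M.~Weinberg. Multi-armed bandit problems with strategic arms. \emph{COLT}, 2019.
\bibitem{dk} N.~Devanur and S.~Kakade. The price of truthfulness for pay-per-click auctions. \emph{EC}, 2009.
\bibitem{ess} S.~Esmaeili, S.~Shin and A.~Slivkins. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. \emph{AAAI}, 2025. arXiv:2312.07929.
\bibitem{emm} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
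\bibitem{hs} S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Math. Oper. Res.}, 1989.
\bibitem{hays} C.~Hays, R.~Li, B.~Flanigan and M.~Raghavan. Strategic candidacy in generative AI arenas. arXiv:2603.26891, 2026.
\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem{ns} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 1994.
\bibitem{rough} T.~Roughgarden. The price of anarchy in games of incomplete information. \emph{EC}, 2012.
\bibitem{seh} S.~Shin, S.~Esmaeili and M.~Hajiaghayi. Replication-proof bandit mechanism design with Bayesian agents. \emph{AAAI}, 2025. arXiv:2312.16896.
\bibitem{slo} S.~Shin, S.~Lee and J.~Ok. Multi-armed bandit algorithm against strategic replication. \emph{AISTATS}, 2022. arXiv:2110.12160.
\bibitem{su} W.~Su. You are the best reviewer of your own papers: an owner-assisted scoring mechanism. \emph{NeurIPS}, 2021.
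\end{thebibliography}

\appendix
\section{Open problems and future directions}
\noindent\textbf{Other parameters.} Our bounds are tight in $T$ and $M$ up to logarithms. We have not optimized the dependence on $n$ and $L$, and we do not know whether $\lambda$ can be removed from Theorems~\ref{thm:ranked} and~\ref{thm:shuffled}. The lower bounds use three arms, and the exponents for $L=2$ may be smaller.

\smallskip\noindent\textbf{Known priors.} The hard information structures depend on the algorithm and on $T$. It is open how much a principal who knows the information structure can gain.

\section{Preliminaries to The Analysis}\label{app:prelim}
\subsection{Sensitivity of anonymous algorithms}\label{app:sens}
Fix an anonymous algorithm. Agent~1 owns three Bernoulli arms with means $y=(y_1,y_2,y_3)$. Every other agent owns one Bernoulli arm of mean $1/2$, and their mixed strategies $\sigma$ are fixed and independent of $y$.

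By anonymity, a list of agent~1 is described by its \emph{plan} $s=(s_1,s_2,s_3)$, where $s_k$ is the number of copies of arm $k$. Put $|s|=s_1+s_2+s_3$ and $\theta(s)=s_3/|s|$. Let $u(s,y)$ be the utility of agent~1 divided by $T$, and let $\rho(s,y)$ be the regret divided by $T$. For a distribution $Q$ on plans, $u(Q,y)$ denotes the average over $s\sim Q$.

For each list length, the utility is a symmetric polynomial in the means of the entries. Its partial derivatives therefore coincide when all these means are equal. With $g_s(x)=u(s,(x,x,x))$, this gives
\begin{equation}\label{eq:sym}
\frac{\partial u}{\partial y_3}\big(s,(x,x,x)\big)=\theta(s)\,g_s'(x).
\end{equation}
Write $I=[1/4,3/4]$, $\mathbf e=(1,1,1)$ and $\delta_0=\sqrt{\ln T/T}$. For $\varepsilon>0$, put $y^\pm=(1/2\pm\varepsilon)\mathbf e$.

\begin{lemma}\label{lem:core}
Let $T\ge8$, $\varepsilon+\delta_0\le1/4$ and $\eta\ge1/T$. Suppose that every plan in the support of $Q$ has $\rho(s,y^\pm)\le\varepsilon/10$, and that
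\begin{equation}\label{eq:flat}
\big|u(Q,(a,b,a))-u(Q,(a,b,b))\big|\le\eta\qquad\text{for all }a,b\in I.
\end{equation}
Then $\E_{s\sim Q}\,\theta(s)\le200\,\varepsilon\eta\sqrt{T\ln T}$.
\end{lemma}
\begin{proof}
\emph{Step 1: growth in the complex plane.} Fix $x\in I$, $v\in\{0,1\}^3$ and a plan $s$. Let $\xi_t=(R_t-x)/(x(1-x))$ if round $t$ pulls a copy of an arm $k$ of agent~1 with $v_k=1$, and let $\xi_t=0$ otherwise. The likelihood ratio of the history under $x\mathbf e+zv$ to that under $x\mathbf e$ is $\prod_t(1+z\xi_t)$. Let $U\in[0,1]$ be the total reward of agent~1 divided by $T$. Then
\[
u(s,x\mathbf e+zv)=\E_{x\mathbf e}\Big[U\prod_{t\le T}(1+z\xi_t)\Big].
\]
Both sides are polynomials in $z$, so the identity holds for complex $z$. Given the past and $A_t$, the variable $\xi_t$ has mean zero and variance at most $16/3<6$. The conditional mean of $|1+z\xi_t|^2$ is thus at most $1+6|z|^2$. By the Cauchy--Schwarz inequality,
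\[
|u(s,x\mathbf e+zv)|\le(1+6|z|^2)^{T/2}\le e^{3T|z|^2}.
\]

\emph{Step 2: a derivative bound.} Let $|x-1/2|\le\varepsilon$, and define
\[
h(z)=u(Q,(x+z,x,x+z))-u(Q,(x+z,x,x)).
\]
By~\eqref{eq:flat}, $|h|\le\eta$ on $[-\delta_0,\delta_0]$. By Step~1, $|h|\le2T^{12}$ on the circle $|z|=2\delta_0$. Cauchy's estimate bounds the $j$-th coefficient of $h$ by $2T^{12}(2\delta_0)^{-j}$.

Let $P$ be the truncation of $h$ at degree $k=\lceil\log_2(2T^{13})\rceil\le20\ln T$. On $[-\delta_0,\delta_0]$ we have $|h-P|\le2T^{12}2^{-k}\le1/T$, so $|P|\le2\eta$ there. Bernstein's inequality states that a real polynomial of degree at most $k$ satisfies $|P'(0)|\le(k/\delta_0)\max_{[-\delta_0,\delta_0]}|P|$. Using~\eqref{eq:sym}, we obtain
\begin{equation}\label{eq:deriv}
\E_Q[\theta(s)g_s'(x)]=h'(0)=P'(0)\le40\eta\sqrt{T\ln T}.
\end{equation}

\emph{Step 3: integration.} Let $s$ be in the support of $Q$. At $y^-$, every round given to agent~1 costs regret $\varepsilon$. The agent thus receives at most a tenth of the rounds in expectation, and $g_s(1/2-\varepsilon)\le1/20$. In the same way it receives at least nine tenths at $y^+$, and $g_s(1/2+\varepsilon)\ge9/20$. Integrating~\eqref{eq:deriv} over $|x-1/2|\le\varepsilon$ gives $\frac25\E_Q\theta\le80\varepsilon\eta\sqrt{T\ln T}$.
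\end{proof}

\subsection{Basic properties of P-UCB}
Fix an instance and the lists. For every agent, filled slot $k$ and epoch $\ell\le T$, draw in advance the $d_k4^\ell$ rewards that define $Y_{k,\ell}$. We call these the \emph{tapes}. Then $Y_{k,\ell}$ is defined for inactive slots too. The values $X_\ell$ depend only on the agent's own slots and tapes.

Write $\mu_k$ for the mean of slot $k$, and $\bar\mu_i$ for the largest mean among the slots of agent $i$. Let $G$ be the event that, for all agents, filled slots and epochs,
\begin{equation}\label{eq:good}
\mu_k-\beta_kw_\ell\le Y_{k,\ell}\le\mu_k-\alpha_kw_\ell.
\end{equation}
By Hoeffding's inequality, each of these conditions fails with probability at most $2e^{-d_k(\beta_k-\alpha_k)^2/2}\le2(2nKT)^{-2}$. Hence $\Pr[G]\ge1-1/T$.

If an agent's $r$-th pull lies in epoch $\ell+1$, put $w(r)=w_\ell$ and $V_i(r)=X_\ell+2w_\ell$. This is the agent's score just before that pull. The function $w(r)$ does not depend on the list. Since $r\le D(4+\dots+4^{\ell+1})\le\frac{16}3D4^\ell$,
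\begin{equation}\label{eq:sum}
\sum_{r\le N}w(r)\le\sum_{r\le N}\sqrt{\frac{16D}{3r}}\le5\sqrt{DN}.
\end{equation}

\begin{lemma}\label{lem:inner}
On $G$, the following hold for each agent $i$.
\begin{compactenum}[(a)]
\item $X_\ell\in[\bar\mu_i-w_\ell,\bar\mu_i]$. For $\ell\ge1$, $X_\ell$ is the maximum of $Y_{k,\ell}$ over all filled slots.
\item The slot used for the $r$-th pull has mean at least $\bar\mu_i-3w(r)$.
\item $V_i(r)\in[\bar\mu_i+w(r),\bar\mu_i+2w(r)]$, and $V_i(r)$ is nonincreasing in $r$.
\end{compactenum}
\end{lemma}
\begin{proof}
The bounds are trivial for $\ell=0$. By~\eqref{eq:good}, $Y_{k,\ell}\in[\mu_k-w_\ell,\mu_k]$. A best slot has $Y_{k,\ell}\ge\bar\mu_i-w_\ell\ge X_\ell-w_\ell$, so it is never deactivated. This gives the range of $X_\ell$. A slot deactivated in epoch $\ell$ has $\mu_k<X_\ell-w_\ell\le\bar\mu_i-w_\ell$, so it cannot attain the maximum in a later epoch. This proves~(a). A surviving slot has $\mu_k\ge X_\ell-2w_\ell\ge\bar\mu_i-3w_\ell$, which proves~(b). Part~(c) follows from~(a) and $2w_{\ell+1}=w_\ell$.
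\end{proof}

\begin{lemma}\label{lem:regret}
Each variant of P-UCB satisfies condition~(i) of Lemma~\ref{lem:reveal} with
\[
\sR=\tau T+25\sqrt{nDT}+nLB+2.
\]
\end{lemma}
\begin{proof}
In the ranked and shuffled variants every entry occupies a slot. In the sampled variant, a fixed best entry is missed with probability at most $(1-1/M)^K\le1/T$. This event and the failure of $G$ contribute at most $2$ in total. The rebate phase contributes at most $nLB$.

Suppose that $G$ holds and that agent $i$ receives its $r$-th pull in the main phase. By Lemma~\ref{lem:inner}(c) and the selection rule, $\bar\mu_i+2w(r)+\tau\ge\max_j\bar\mu_j$. By part~(b), the pull has regret at most $\tau+5w(r)$ against the best slot. Summing with~\eqref{eq:sum} and the Cauchy--Schwarz inequality gives $\tau T+25\sqrt{nDT}$.
\end{proof}

The next lemma compares two runs that differ only in the list of agent $i$. Primes refer to the second run. The runs share the other agents' slots and tapes. They also share the offsets, which are independent of all slots and tapes. The slots and tapes of agent $i$ may be coupled in any way. Let $N_i$ be the number of main-phase rounds given to $i$.

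\begin{lemma}\label{lem:compare}
Let the event $F\subseteq G\cap G'$ and the random variable $\kappa\ge0$ be determined by the slots and tapes. Suppose that $\Pr[F]\ge1-3/T$, and that on $F$ agent $i$ has $X_\ell\le X'_\ell+\kappa w_\ell$ for all $\ell$. Then
\[
\E[N_i-N_i']\le3+5\,\E[\kappa]\sqrt{DT}/\tau.
\]
If $\kappa=0$, the bound is $3$, also when $\tau=0$.
\end{lemma}
\begin{proof}
The complement of $F$ contributes at most $3$. Condition on slots and tapes in $F$, and on the offsets of the other agents. Order the pairs $(j,r)\in[n]\times[T]$ by decreasing $V_j(r)+Z_j$, breaking ties by smaller $j$ and then by smaller $r$. Scores are nonincreasing, so the main phase serves exactly the first $T-nLB$ pairs.

Thus $N_i\ge r$ if and only if at most $T-nLB-r$ pairs of other agents precede $(i,r)$. This says that $V_i(r)+Z_i$ lies in an upward-closed set $J_r\subseteq\mathbb R$, which is the same in both runs. The event $N_i\ge r>N_i'$ therefore requires
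\[
V_i(r)+Z_i\in J_r\quad\text{and}\quad V'_i(r)+Z_i\notin J_r.
\]
We have $V_i(r)-V_i'(r)\le\kappa w(r)$. So the event is impossible if $\kappa=0$, and in general it confines $Z_i$ to an interval of length at most $\kappa w(r)$. Its probability is at most $\kappa w(r)/\tau$. Summing over $r$ with~\eqref{eq:sum} completes the proof.
\end{proof}

\section{Proof of Main Results}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:single}}
Suppose that the regret is less than $T/6$. Give the agent three Bernoulli arms. A uniformly random one has mean $1$, the others have mean $1/2$, and there is no signal. Omitting an arm costs regret at least $T/6$. An equilibrium without repeats exists, so the quota is at least $3$, and a list with means $(1/2,1/2,1)$ has regret $\gamma T$ for some $\gamma<1/6$.

Now give the agent two Bernoulli arms. Arm $a$ has mean $1/2+\delta$. Arm $b$ has mean $1$ with probability $\delta$, and mean $1/2$ otherwise. The utility per round of a list with $m$ entries is a symmetric polynomial in their means, equal to $x$ when all means equal $x$. Each partial derivative at such a point is therefore $1/m$. For fixed $T$ and $\delta\to0$, the expected utilities per round are, up to $O(\delta^2)$,
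\[
(a):\ \tfrac12+\delta,\qquad (b):\ \tfrac12+\tfrac\delta2,\qquad (a,b):\ \text{at most }\tfrac12+\delta,\qquad (a,a,b):\ \tfrac12+\big(\tfrac76-\gamma\big)\delta.
\]
For small $\delta$, every best response contains a repeat. This is a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:reveal}}
Fix an instance and lists $S$. Let $\mu^\circ$ be the best registered mean. Let $\mu_i^\circ$ and $\mu_i^\star$ be the best registered and best original means of agent $i$, and put $\Delta_i=\max\{\mu_i^\star-\mu^\circ,0\}$. Let $u_i^+$ and $N^+$ be the agent's utility and expected number of rounds after it deviates to $S_i^+$.

By~(ii), $u_i(S)\le\mu_i^\circ N^++\sH$. After the deviation an arm of mean $\mu_i^\star$ is registered, and every round given to another agent costs at least $\Delta_i$. So~(i) gives
\[
\mu_i^\star N^+-u_i^++\Delta_i(T-N^+)\le\sR.
\]
Since $\mu_i^\star-\mu_i^\circ\ge\Delta_i$, these two inequalities imply
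\[
u_i^+-u_i(S)\ge\Delta_iT-\sR-\sH.
\]
The deviation depends only on the agent's own list, so its expected gain in an equilibrium is at most zero. Hence $T\,\E\Delta_i\le\sR+\sH$. Finally, $\mu^\star-\mu^\circ\le\sum_i\Delta_i$, and the regret against $\mu^\circ$ is at most $\sR$.\qed

\subsection{Proof of Theorem~\ref{thm:lbrp}}
We use the setting of Appendix~\ref{app:sens}. In an equilibrium without repeats, every other agent registers its arm once, which fixes $\sigma$. Let $\varepsilon=(T\ln T)^{-1/4}/100$. For $y\in I^3$, let $\pi_y$ be the prior under which arm $k$ independently has mean $y_k$ with probability $1-\varepsilon$, and mean $1$ otherwise. The state $y$ has probability at least $1-3\varepsilon\ge1/2$.

Suppose that the theorem fails. Then for every $y$, some best response to $\pi_y$ has no repeats and has regret at most $\varepsilon/20$ per round. A plan that omits an arm has regret at least $\varepsilon(1-\varepsilon)^2/4>\varepsilon/20$ per round, from the event that only this arm has mean $1$. So the best response in question is $s^\star=(1,1,1)$, for every $y$. Taking $y=y^\pm$ shows that $\rho(s^\star,y^\pm)\le\varepsilon/10$.

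Since $s^\star$ is a best response to $\pi_y$ and $u\in[0,1]$, every plan $s$ satisfies $u(s,y)\le u(s^\star,y)+6\varepsilon$. For $s=(2,1,0)$ and $y=(a,b,b)$, this reads
\[
u(s^\star,(a,b,a))\le u(s^\star,(a,b,b))+6\varepsilon.
\]
For $s=(1,2,0)$ and $y=(a,b,a)$, it gives the same inequality with the two states exchanged. Apply Lemma~\ref{lem:core} to the point mass at $s^\star$, with $\eta=6\varepsilon$. We get $1/3\le1200\,\varepsilon^2\sqrt{T\ln T}=0.12$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:lb}}
We again use the setting of Appendix~\ref{app:sens}. Let
\[
\varepsilon=\tfrac1{20}\max\big\{m^{-1/2}(T\ln T)^{-1/4},\ T^{-3/8}(\ln T)^{-1/8}\big\},
\]
so that $\Phi(m,T)=\varepsilon T/80$. For $T$ above an absolute constant we have $\varepsilon\le1/12$, $\varepsilon+\delta_0\le1/4$ and $T\varepsilon^2\ge1$.

Call a finitely supported belief on $I^3$ \emph{hard for $\sigma$} if every best response with at most $m$ entries has expected regret above $\varepsilon T/80$. Steps~1--4 show that a hard belief exists for every $\sigma$. Step~5 builds the equilibrium. Fix $\sigma$, and suppose that no belief is hard for it.

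\medskip\noindent\emph{Step 1: good plans.} Consider the four test states
\[
y^-,\qquad y^+,\qquad y^0=(\tfrac23,\tfrac23,\tfrac23),\qquad y^1=(\tfrac23,\tfrac23,\tfrac23+\varepsilon).
\]
Call a plan \emph{good} if $|s|\le m$ and $\rho(s,y)\le\varepsilon/10$ at all four. We claim that a good plan satisfies
\begin{equation}\label{eq:goodplan}
\theta(s)\ge\frac1{\min\{m,12T\varepsilon^2\}}\qquad\text{and}\qquad u(s,y^1)-u(s,y^0)\le2\varepsilon.
\end{equation}

At $y^1$, copies of arm~3 receive at least nine tenths of the rounds in expectation. In particular $s_3\ge1$, so $\theta\ge1/m$. At $y^0$, anonymity implies that they receive at most a fraction $\theta$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. By the chain rule, the divergence from the history under $y^0$ to the history under $y^1$ is at most $6\theta T\varepsilon^2$. Pinsker's inequality gives $0.9-\theta\le\sqrt{3\theta T\varepsilon^2}$. If $\theta\le0.4$, this implies $\theta\ge1/(12T\varepsilon^2)$. If $\theta>0.4$, the same bound follows from $T\varepsilon^2\ge1$.

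At $y^0$, each round given to another agent costs $1/6$, so the other agents receive at most a fraction $0.6\varepsilon$ of the rounds. Thus $u(s,y^0)\ge2/3-0.4\varepsilon$, while $u(s,y^1)\le2/3+\varepsilon$. This proves~\eqref{eq:goodplan}.

\medskip\noindent\emph{Step 2: mixtures of good plans dominate all plans.} Let $c(s)$ be the average of $u(s,\cdot)$ over the four test states, and put $W(s,y)=c(s)+u(s,y)$. Given a finitely supported distribution $\pi$ on $I^3$, consider the belief that puts mass $1/8$ on each test state and follows $\pi$ with probability $1/2$. Under this belief the agent maximizes $\E_{y\sim\pi}W(s,y)$. The belief is not hard, so some maximizer is good.

Fix any plan $s$ and a finite set $Y\subset I^3$. For every $\pi$ on $Y$, some good plan does at least as well as $s$. By the minimax theorem, there is a distribution $Q_s$ on good plans with
\begin{equation}\label{eq:dom}
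W(Q_s,y)\ge W(s,y)
\end{equation}
for all $y\in Y$. Distributions on good plans form a compact set, and each constraint~\eqref{eq:dom} is closed. So one $Q_s$ satisfies~\eqref{eq:dom} for all $y\in I^3$.

\medskip\noindent\emph{Step 3: a stationary mixture.} For a good plan $s$, define
\[
s^{(1)}=(s_1+s_3,s_2,0),\qquad s^{(2)}=(s_1,s_2+s_3,0).
\]
These plans have the same length as $s$. For all $a,b,x\in I$,
\begin{equation}\label{eq:merge}
u(s^{(1)},(a,b,x))=u(s,(a,b,a)),\qquad u(s^{(2)},(a,b,x))=u(s,(a,b,b)).
\end{equation}
In particular, by~\eqref{eq:goodplan},
\begin{equation}\label{eq:c}
c(s)-c(s^{(j)})=\tfrac14\big(u(s,y^1)-u(s,y^0)\big)\le\varepsilon/2.
\end{equation}
Define a Markov chain on the finite set of good plans. From $s$, choose $j\in\{1,2\}$ uniformly, and draw the next plan from $Q_{s^{(j)}}$. Let $Q$ be a stationary distribution. By stationarity and~\eqref{eq:dom},
\[
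W(Q,y)\ge\tfrac12\,\E_{s\sim Q}\big[W(s^{(1)},y)+W(s^{(2)},y)\big]\qquad\text{for all }y\in I^3.
\]
Substituting~\eqref{eq:merge} and~\eqref{eq:c} gives
\[
u(Q,(a,b,x))\ge\tfrac12u(Q,(a,b,a))+\tfrac12u(Q,(a,b,b))-\varepsilon/2.
\]
Taking $x=a$ and $x=b$ shows that $Q$ satisfies~\eqref{eq:flat} with $\eta=\varepsilon$.

\medskip\noindent\emph{Step 4: the contradiction.} Lemma~\ref{lem:core} and~\eqref{eq:goodplan} give both
\[
1\le200\,m\varepsilon^2\sqrt{T\ln T}\qquad\text{and}\qquad 1\le2400\,\varepsilon^4T^{3/2}\sqrt{\ln T}.
\]
If the first term attains the maximum in the definition of $\varepsilon$, the first right-hand side equals $1/2$. Otherwise the second equals $2400/20^4<1$. So a hard belief exists for every $\sigma$.

\medskip\noindent\emph{Step 5: an equilibrium.} The profiles $\sigma$ form a compact convex set $\Sigma$. Fix a belief. For each plan with at most $m$ entries, the set of $\sigma$ at which it is a best response with regret at most $\varepsilon T/80$ is closed. There are finitely many plans, so the belief is hard on an open subset of $\Sigma$.

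These open sets cover $\Sigma$. Take a finite subcover, with beliefs $\pi_1,\dots,\pi_J$, and a continuous partition of unity $q_1,\dots,q_J$ such that $\pi_j$ is hard for $\sigma$ whenever $q_j(\sigma)>0$. Let $\mathcal I(\sigma)$ be the following information structure. Agent~1 alone observes a signal $j$, drawn with probability $q_j(\sigma)$, and its means are then drawn from $\pi_j$.

Let $\phi=(\phi_1,\dots,\phi_J)$ be mixed plans of agent~1. Map $(\phi,\sigma)$ to the set of pairs $(\phi',\sigma')$ such that each $\phi_j'$ is a best response to $\sigma$ under $\pi_j$, and each $\sigma_i'$ is a best response to $(\phi,\sigma_{-i})$ in $\mathcal I(\sigma)$. All payoffs are continuous, so this correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\phi,\sigma)$. This is an equilibrium of $\mathcal I(\sigma)$, and every signal of positive probability gives agent~1 a belief that is hard for $\sigma$.\qed

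\medskip\noindent\textbf{Remark - fees and messages.} If agents also send messages, include the message in the plan and keep it when forming $s^{(1)}$ and $s^{(2)}$. A fee depending on the length and the message is absorbed into $c(s)$, and cancels in~\eqref{eq:c}. The rest of the proof is unchanged.

\subsection{Proof of Theorems~\ref{thm:ranked} and~\ref{thm:shuffled}}
Fix an instance and $S_{-i}$. Let $S_i^-$ be $S_i$ with only the first occurrence of each arm kept. We first show that
\begin{equation}\label{eq:H0}
\E[N_i-N_i']\le H_0\qquad\text{for every list $S_i'$ that begins with $S_i^-$.}
\end{equation}
In both variants we apply Lemma~\ref{lem:compare} with $F=G\cap G'$.

\emph{Ranked variant.} All $d_k$ are equal, so the first occurrence of each arm can use the same tapes in both runs. If it lies in slot $k$ under $S_i$, it lies in a slot $k'\le k$ under $S_i'$. Hence $Y'_{k',\ell}\ge Y_{k,\ell}$. A later copy of this arm, in a slot $j>k$ of $S_i$, has $\alpha_j\ge\beta_k$. By~\eqref{eq:good},
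\[
Y_{j,\ell}\le\mu_k-\alpha_jw_\ell\le\mu_k-\beta_kw_\ell\le Y_{k,\ell}.
\]
Lemma~\ref{lem:inner}(a) now gives $X_\ell\le X_\ell'$. So we may take $\kappa=0$, and~\eqref{eq:H0} follows.

\emph{Shuffled variant.} Here $\bar\mu_i'\ge\bar\mu_i$, so Lemma~\ref{lem:inner}(a) gives $X_\ell\le\bar\mu_i\le X_\ell'+w_\ell$. With $\kappa=1$, the loss is at most $3+5\sqrt{DT}/\tau=H_0$.

\emph{Replication-proofness.} Let $\bar N$ be the expected total number of rounds given to agent $i$. With indices modulo $n$,
\[
\bar N=\E N_i+(L-|S_i|+|S_{i-1}|)B.
\]
Since $n\ge2$, the list $S_{i-1}$ belongs to another agent. In these two variants, $\bar\mu_i$ is the best mean in $S_i$. By Lemma~\ref{lem:inner}(b), inequality~\eqref{eq:sum} and $\Pr[G]\ge1-1/T$,
\[
\bar\mu_i\bar N-15\sqrt{DT}-1\le u_i(S)\le\bar\mu_i\bar N.
\]
Suppose that $S_i$ contains a repeat. Passing to $S_i^-$ leaves $\bar\mu_i$ unchanged. By~\eqref{eq:H0}, it increases $\bar N$ by at least $B-H_0>0$. The utility therefore increases by at least
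\[
\lambda(B-H_0)-15\sqrt{DT}-1\ge1.
\]

\emph{Regret.} Let $S_i^+$ be $S_i^-$ followed by the missing original arms. It has at most $L$ entries. By~\eqref{eq:H0}, condition~(ii) of Lemma~\ref{lem:reveal} holds with $\sH=H_0+LB$. Both $\tau T$ and $\sqrt{DT}$ are at most $B$, so Lemma~\ref{lem:regret} gives $\sR=O(nLB)$. The equilibrium regret is thus $O(n^2LB)$. Substituting $D=O(L^3\ln T)$ and the two values of $H_0$ gives the stated bounds.\qed

\subsection{Proof of Theorem~\ref{thm:sampled}}
The slots are sampled uniformly from each list, so an initial shuffle changes nothing, and the algorithm is anonymous. We verify condition~(ii) of Lemma~\ref{lem:reveal}.

\emph{The deviation.} Let $p_a$ be the fraction of entries of $S_i$ that are copies of $a\in\mathcal O_i$. Choose an arm $f$ with $p_f\ge1/L$. Let $S_i^+$ have exactly $M$ entries: $\max\{1,\lceil Mp_a\rceil\}$ copies of each $a\ne f$, and copies of $f$ in the remaining positions. Since $M\ge2L^2$, its fractions satisfy
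\[
p_a'\ge p_a\quad(a\ne f),\qquad p_f'\ge p_f-\frac LM\ge\frac1{2L}.
\]

\emph{The coupling.} Couple the original arms in slot $k$ of the two runs maximally, independently over $k$. Each slot changes with probability at most $L/M$, and a slot that changes holds $f$ in the first run. Unchanged slots share their tapes.

Let $k_0=\lceil2L\ln T\rceil\le K$. Let $F$ be the event that $G$ and $G'$ hold and that $f$ occupies one of the first $k_0$ slots in the second run. Since $(1-\frac1{2L})^{k_0}\le1/T$, we have $\Pr[F]\ge1-3/T$. On $F$, inequality~\eqref{eq:good} and Lemma~\ref{lem:inner}(a) give
\[
X_\ell'\ge\mu(f)-\beta_{k_0}w_\ell.
\]
Each slot $k$ of the first run falls into one of three cases.
\begin{compactenum}[(1)]
\item If it is unchanged, then $Y_{k,\ell}=Y'_{k,\ell}\le X_\ell'$.
\item If it changes and $k>4k_0$, then $\alpha_k\ge\beta_{k_0}$, so $Y_{k,\ell}\le\mu(f)-\alpha_kw_\ell\le X'_\ell$.
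\item If it changes and $k\le4k_0$, then $Y_{k,\ell}\le\mu(f)\le X_\ell'+\beta_{k_0}w_\ell$.
\end{compactenum}
So Lemma~\ref{lem:compare} applies with $\kappa=\beta_{k_0}$ if one of the first $4k_0$ slots changes, and $\kappa=0$ otherwise. We have
\[
\E\kappa\le\frac{4k_0L}M\sqrt{\frac{k_0}K}.
\]

\emph{The bound.} Here $d_k=\lceil16K\ln(2nKT)/k\rceil$, so $D=O(K\ln^2T)=O(M\ln^3T)$. There is no rebate phase. Lemma~\ref{lem:compare} therefore gives condition~(ii) with
\[
\sH=3+O\Big(\frac{(L\ln T)^{5/2}\sqrt T}{M\tau}\Big)=O\Big((L\ln T)^{5/4}\frac{T^{3/4}}{\sqrt M}\Big).
\]
Lemma~\ref{lem:regret} gives
\[
\sR=O\Big((L\ln T)^{5/4}\frac{T^{3/4}}{\sqrt M}+\sqrt{nMT}\,\ln^{3/2}T\Big).
\]
Since $M\le T^{1/4}$, we have $\sqrt{MT}\le T^{3/4}/\sqrt M$. Lemma~\ref{lem:reveal} completes the proof.\qed

\end{document}
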